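# Variance Reduction by Marginal Ratios in Contextual Bandits: A Proof without Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting lets us evaluate a contextual bandit policy from data logged under another policy, and the choice of weight determines the variance. Taufiq, Doucet, Cornish and Ton proved that, with exact weights, the Marginal Ratio (MR) estimator has variance at most that of the Marginalised Inverse Propensity Score (MIPS) estimator, whose variance is at most that of Inverse Probability Weighting (IPW). Their proof, like the shorter route through Rao–Blackwellisation, represents the weights as conditional expectations and then decomposes variances. In this paper, we remove both steps. The change of measure that gives unbiasedness also gives the variance ordering, when combined with $2st\le s^2+t^2$. The proof allows infinite variances and covers the whole generalised MIPS family. An example shows that it also applies where Rao–Blackwellisation cannot.

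## 1 Introduction

A contextual bandit policy sees a context $X$, takes an action $A$ and receives an outcome $Y$. Trying out a new policy can be costly, so its mean outcome is often estimated from the logs of an existing one. This task is called Off-Policy Evaluation (OPE).

Three OPE estimators differ only in how they weight the logged outcomes. IPW [1] corrects the distribution of the context and action, MIPS [2] that of the context and an action embedding, and MR [3] that of the outcome alone. The main theorem of Taufiq et al. [3, Theorem 3.6] says that each successive choice preserves unbiasedness and does not increase the variance. The proofs known to us rely on the theory of conditional expectation, although the statement concerns only two unconditional moments.

This paper makes three contributions:

- Firstly, we prove the theorem in full from the definition of a density ratio and the inequality $2st\le s^2+t^2$. We use no conditional expectation, variance decomposition, Jensen inequality or induction.
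- Secondly, we obtain from the same calculation the exact variance gaps, the ordering of the generalised MIPS family, and the comparison for treatment effects.
- Finally, we show that the calculation needs strictly less than Rao–Blackwellisation. When variances are finite, three scalar equations can replace the conditional independence assumption.

## 2 Background

### 2.1 Setup and Notation

Under a policy $\pi$, the context $X$, action $A$, action embedding $E$ and real outcome $Y$ have joint density

$$
p_\pi(x,a,e,y)=p(x)\,\pi(a\mid x)\,p(e\mid x,a)\,p(y\mid x,a,e). \tag{1}
$$

We also write $p_\pi$ for its marginals and $\mathbb E_\pi$ for expectation under it. The data are $n$ i.i.d. draws $(x_i,a_i,e_i,y_i)$ under a behaviour policy $\pi^b$.

**Off-policy evaluation.** We wish to estimate the value $\theta:=\mathbb E_{\pi^*}[Y]$ of a target policy $\pi^*$. We take this value to exist, meaning $\mathbb E_{\pi^*}|Y|<\infty$. Variances take values in $[0,\infty]$. The following two assumptions are those of [3].

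**Assumption 2.1 (Support).** If $\pi^b(a\mid x)=0$, then $\pi^*(a\mid x)=0$.

**Assumption 2.2 (No direct effect).** $Y\perp\!\!\!\perp A\mid X,E$, that is, $p(y\mid x,a,e)=p(y\mid x,e)$.

Densities are only a notational convenience. Conditional densities may be read as Markov kernels, and the ratios below as finite, nonnegative Radon–Nikodym derivatives, which exist by Assumption 2.1. In particular, embeddings and outcomes may be deterministic.

### 2.2 Existing estimators and proofs

For a weight $W$ with value $W_i$ on the $i$-th observation, put $\hat\theta_W:=\frac1n\sum_{i=1}^n W_i\,y_i$. The estimators $\hat\theta_{\rm IPW}$, $\hat\theta_{\rm MIPS}$ and $\hat\theta_{\rm MR}$ use, respectively, the random variables

$$
\rho:=\frac{\pi^*(A\mid X)}{\pi^b(A\mid X)},\qquad
v:=\frac{p_{\pi^*}(X,E)}{p_{\pi^b}(X,E)},\qquad
w:=\frac{p_{\pi^*}(Y)}{p_{\pi^b}(Y)}.
$$

**Induction along embeddings.** Taufiq et al. deduce their theorem from a result on chains of embeddings [3, Proposition D.4]. At each link they express one weight as a conditional expectation of the previous one. They then apply the law of total variance to both estimators, factorise conditional moments, and use the conditional Jensen inequality.

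**Rao–Blackwellisation.** The simplest earlier route we know is that of conditional importance sampling [4, 5]. In the present setting it has four steps:

1. Observe that $\rho$, $v$ and $w$ are the density ratios of $(X,A,E,Y)$, $(X,E,Y)$ and $Y$.
2. Deduce that $v=\mathbb E_{\pi^b}[\rho\mid X,E,Y]$ and $w=\mathbb E_{\pi^b}[v\mid Y]$.
3. Move the factor $Y$ inside these conditional expectations.
4. Apply the tower property and the law of total variance.

### 2.3 Limitation of existing proofs

The second route is short because its last step quotes a general theorem. That theorem is proved by showing that a cross term vanishes, which in turn uses the defining property of conditional expectation. Here, step 1 already evaluates the cross term. We can therefore omit steps 2–4 without having to reprove them.

## 3 The change-of-measure argument

Suppose that two weights $U$ and $V$ both convert behaviour expectations into target expectations for the test function $VY^2$. Then

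$$
\mathbb E_{\pi^b}\big[(VY)^2\big]=\mathbb E_{\pi^*}\big[VY^2\big]=\mathbb E_{\pi^b}\big[(UY)(VY)\big]. \tag{2}
$$

The right side is at most the average of the second moments of $UY$ and $VY$, so $VY$ has the smaller one. We may take $(U,V)=(v,w)$ because $wY^2$ is a function of $Y$. We may take $(U,V)=(\rho,v)$ because $vY^2$ is a function of $(X,E,Y)$. The complete proof in Appendix A adds only an indicator, to allow for infinite moments.

### 3.1 Theoretical analysis

**Theorem 3.1** ([3, Theorem 3.6])**.** *Under Assumptions 2.1 and 2.2, the estimators with exact weights satisfy*

$$
\mathbb E_{\pi^b}[\hat\theta_{\rm MR}]=\mathbb E_{\pi^b}[\hat\theta_{\rm MIPS}]=\mathbb E_{\pi^b}[\hat\theta_{\rm IPW}]=\theta,
$$

$$
\operatorname{Var}_{\pi^b}[\hat\theta_{\rm MR}]\le \operatorname{Var}_{\pi^b}[\hat\theta_{\rm MIPS}]\le \operatorname{Var}_{\pi^b}[\hat\theta_{\rm IPW}].
$$

**Intuition.** Both conclusions come from the importance sampling identity. Testing it on $Y$ gives the means, and testing it on $VY^2$ gives the variances. Appendix B applies the same proof to any chain of embeddings.

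**Proposition 3.2 (Variance gaps).** *Under the same assumptions, let $(U,V)$ be $(v,w)$, $(\rho,v)$ or $(\rho,w)$. If $\hat\theta_U$ has finite variance, then*

$$
\operatorname{Var}_{\pi^b}[\hat\theta_U]-\operatorname{Var}_{\pi^b}[\hat\theta_V]=\frac1n\,\mathbb E_{\pi^b}\big[(U-V)^2Y^2\big].
$$

*For the pair $(\rho,w)$, Assumption 2.2 is not needed.*

**Intuition.** By (2), the estimator $\hat\theta_U$ is $\hat\theta_V$ plus uncorrelated noise. Their variances agree exactly when $U=V$ almost surely on $\{Y\neq0\}$.

#### 3.1.1 Comparison with Rao–Blackwellisation

A conditional expectation identity is a statement about all test functions. With finite variances, our argument tests the MIPS weight on only three.

**Proposition 3.3 (Three equations suffice).** *Suppose that Assumption 2.1 holds, that $\rho Y$, $vY$ and $wY$ are square-integrable under $\pi^b$, and that*

$$
\mathbb E_{\pi^b}[v\,h]=\mathbb E_{\pi^*}[h]\qquad\text{for } h=Y,\quad h=wY^2,\quad h=vY^2. \tag{3}
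$$

*Then the conclusions of Theorem 3.1 hold. If $Y\in\{-1,1\}$, the first equation in (3) implies the other two.*

**Intuition.** Conditional independence serves only to guarantee (3). Section 5 gives a case where (3) holds although MIPS is not a conditional expectation of IPW given any variable.

### 3.2 Application to causal inference

An average treatment effect (ATE) is a difference of two policy values, so its weights are signed. The inequality $2st\le s^2+t^2$ holds for either sign. In Appendix C we use this to recover the result that MR has variance at most that of IPW for ATE estimation [3, Proposition E.1].

## 4 Related Work

Theorem 3.1 and its version for chains are due to Taufiq et al. [3]. The unbiasedness of MIPS and its comparison with IPW are due to Saito and Joachims [2].

In reinforcement learning, Rowland et al. [4] had already ordered conditional importance weights by the information they retain, and identified the ratio of return distributions as the best such weight. Liu et al. [5] relate these estimators to conditional Monte Carlo. Both papers use the law of total variance, as does the recent analysis of latent-space weights by Jiao et al. [6, Proposition 16]. The simulation literature has a parallel comparison between weighting a system's input and weighting its output [7]. We have not compared our argument with the proof given there.

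The device behind (2) is classical. Its first equality is the usual formula for the second moment in importance sampling. Testing a linear functional on its own representer is the standard way to compute its norm, and it underlies the variational proof of data processing for the $\chi^2$-divergence [8]. The closest statement we know is that of Chernozhukov et al. [9, Lemma 1]. They show that a "short" Riesz representer is the orthogonal projection of a "long" one, and obtain the analogue of Proposition 3.2 without the factor $Y^2$. Our contribution is to apply this device directly to the weighted outcomes, in a form that needs neither projections nor square-integrability.

## 5 Numerical Example

Take a single context and four actions, with deterministic embeddings and outcomes.

| $a$ | $\pi^b$ | $\pi^*$ | $E$ | $Y$ | $wY$ | $vY$ | $\rho Y$ |
|---|---|---|---|---|---|---|---|
| 1 | 1/4 | 1/2 | 1 | 1 | 1 | 3/2 | 2 |
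| 2 | 1/4 | 1/4 | 1 | −1 | −1 | −3/2 | −1 |
| 3 | 1/4 | 0 | 2 | 1 | 1 | 1/2 | 0 |
| 4 | 1/4 | 1/4 | 2 | −1 | −1 | −1/2 | −1 |

**Results.** Assumption 2.2 fails, but $Y\in\{-1,1\}$ and $\mathbb E_{\pi^b}[vY]=0=\theta$, so Proposition 3.3 applies. Indeed, the variances of $wY$, $vY$ and $\rho Y$ are $1$, $5/4$ and $3/2$.

Since $\rho Y\ge-1$, every conditional expectation of $\rho Y$ is at least $-1$ almost surely. However, $vY=-3/2$ with probability $1/4$. Thus MIPS is not a Rao–Blackwellisation of IPW here, yet (2) still orders their variances.

## 6 Discussion

We have shown that the variance ordering of MR, MIPS and IPW follows from the identity that makes them unbiased, with one further test function for each comparison.

**Limitations.** The theorem is not new, and under Assumption 2.2 our proof rests on the same orthogonality as Rao–Blackwellisation. The simplification is that we reach it in one line, without conditional expectations. We do not treat the separate results of [3] on estimated weights or doubly robust estimators.

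**Future work.** The errors in the three equations (3) may give a useful criterion for choosing embeddings that satisfy Assumption 2.2 only approximately.

## A Proofs

**Proof of Theorem 3.1.** For every measurable $g\ge0$,

$$
\mathbb E_{\pi^b}[\rho\,g(X,A,E,Y)]=\mathbb E_{\pi^*}[g(X,A,E,Y)], \tag{4a}
$$

$$
\mathbb E_{\pi^b}[v\,g(X,E,Y)]=\mathbb E_{\pi^*}[g(X,E,Y)], \tag{4b}
$$

$$
\mathbb E_{\pi^b}[w\,g(Y)]=\mathbb E_{\pi^*}[g(Y)], \tag{4c}
$$

because each weight is the density ratio of the arguments of $g$. For $\rho$ this follows from (1), and for $w$ it is the definition. For $v$, Assumption 2.2 gives $p_\pi(x,e,y)=p_\pi(x,e)\,p(y\mid x,e)$, whose last factor is common to both policies.

Taking $g$ to be the positive and negative parts of $Y$ shows that $\rho Y$, $vY$ and $wY$ are integrable with mean $\theta$. Each estimator $\hat\theta_W$ is therefore unbiased, with variance $(\mathbb E_{\pi^b}[W^2Y^2]-\theta^2)/n$. It remains to order the second moments.

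Let $(U,V)$ be $(v,w)$ or $(\rho,v)$. Fix $c>0$ and put $I:=\mathbf 1\{|VY|\le c\}$. The function $g=VY^2I\ge0$ depends only on $Y$ in the first case, and only on $(X,E,Y)$ in the second. Hence (4) applies to it with both weights $U$ and $V$, and

$$
\mathbb E_{\pi^b}[V^2Y^2I]=\mathbb E_{\pi^*}[VY^2I]=\mathbb E_{\pi^b}[UVY^2I]
\le\tfrac12\,\mathbb E_{\pi^b}[U^2Y^2]+\tfrac12\,\mathbb E_{\pi^b}[V^2Y^2I]. \tag{5}
$$

The last expectation is at most $c^2$, so we may subtract it to get $\mathbb E_{\pi^b}[V^2Y^2I]\le\mathbb E_{\pi^b}[U^2Y^2]$. Letting $c\to\infty$, monotone convergence gives $\mathbb E_{\pi^b}[V^2Y^2]\le\mathbb E_{\pi^b}[U^2Y^2]$. ∎

**Proof of Proposition 3.2.** Line (5) also holds for $(\rho,w)$, by (4a) and (4c), which do not use Assumption 2.2. So in all three cases $VY$ is square-integrable. Applying (4) to $g=VY^2$ gives (2), and expanding the square yields

$$
\mathbb E_{\pi^b}[(UY-VY)^2]=\mathbb E_{\pi^b}[U^2Y^2]-\mathbb E_{\pi^b}[V^2Y^2]. \tag{6}
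$$

The means agree, so dividing by $n$ gives the claim. ∎

**Proof of Proposition 3.3.** Identities (4a) and (4c) remain valid. Together with the first equation in (3), they give unbiasedness. The second equation and (4c) give (2) for $(v,w)$. The third equation and (4a) give (2) for $(\rho,v)$. In both cases (6) follows, and its left side is nonnegative.

Now let $Y\in\{-1,1\}$. The third equation reads $\mathbb E_{\pi^b}[v\cdot v]=\mathbb E_{\pi^*}[v]$, which holds because $v$ is the density ratio of $(X,E)$ and is a function of $(X,E)$. Also, $wY^2=\alpha+\beta Y$ for some constants $\alpha,\beta$. The second equation thus follows from the first and from $\mathbb E_{\pi^b}[v]=1$. ∎

## B Generalised MIPS estimators

Consider a Markov chain

$$
R^{(0)}=(X,A)\to R^{(1)}\to\dots\to R^{(k)}\to R^{(k+1)}=Y
$$

whose transition kernels do not depend on the policy, and let $W_j:=p_{\pi^*}(R^{(j)})/p_{\pi^b}(R^{(j)})$. Then $W_0=\rho$ and $W_{k+1}=w$, while the intermediate weights define the generalised MIPS estimators. The case $k=2$ of the next result is [3, Proposition D.4].

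**Proposition B.1.** *Under Assumption 2.1, every $\hat\theta_{W_j}$ is unbiased for $\theta$, and its variance is nonincreasing in $j$.*

**Proof.** The law of the tail $T_j:=(R^{(j)},\dots,R^{(k+1)})$ is the law of $R^{(j)}$ followed by kernels common to both policies. Hence $\mathbb E_{\pi^b}[W_j\,g(T_j)]=\mathbb E_{\pi^*}[g(T_j)]$ for all measurable $g\ge0$. Since $Y$ is a coordinate of $T_j$, unbiasedness follows as before. For $(U,V)=(W_j,W_{j+1})$, the test function $VY^2I$ is a function of $T_{j+1}$, and so also of $T_j$. Thus (5) holds, and we conclude as in Theorem 3.1. ∎

## C Application to causal inference

Let $A\in\{0,1\}$, with $\pi^b(a\mid x)>0$ for both actions. Let $\pi^{(a)}$ be the policy that always plays $a$, let $\rho_a$ and $w_a$ be its IPW and MR weights, and suppose that $\mathbb E_{\pi^{(a)}}|Y|<\infty$. The IPW and MR estimators of the ATE use the weights $U:=\rho_1-\rho_0$ and $V:=w_1-w_0$.

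**Proposition C.1.** *Both estimators are unbiased for $\mathbb E_{\pi^{(1)}}[Y]-\mathbb E_{\pi^{(0)}}[Y]$, and $\operatorname{Var}_{\pi^b}[\hat\theta_V]\le\operatorname{Var}_{\pi^b}[\hat\theta_U]$.*

**Proof.** Let $g$ be a function of $Y$ that is integrable under both $\pi^{(0)}$ and $\pi^{(1)}$. Applying (4a) and (4c) to its positive and negative parts gives

$$
\mathbb E_{\pi^b}[Vg]=\mathbb E_{\pi^{(1)}}[g]-\mathbb E_{\pi^{(0)}}[g]=\mathbb E_{\pi^b}[Ug].
$$

The choice $g=Y$ gives unbiasedness. The choice $g=VY^2I$ is allowed because $|g|\le c|Y|$, and it gives $\mathbb E_{\pi^b}[V^2Y^2I]=\mathbb E_{\pi^b}[UVY^2I]$. The inequality in (5) holds for signed weights, so we conclude as in Theorem 3.1. ∎
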